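\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{property}{Property}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\simi}{\mathsf{sim}}

\begin{document}
\title{Optimal Neighborhood Depth for Similarity Based Tensor Estimation from Sparse Observations: A Tradeoff Between Rounds and Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a symmetric $n\times n\times n$ tensor of constant rank whose off-diagonal entries are observed with probability $p=n^{-3/2+\kappa}$, where $0<\kappa<1/2$. The collaborative filtering algorithm of Shah and Yu compares two coordinates by growing neighborhoods of depth $2\lceil 1/(4\kappa)\rceil$. We show that, up to an additive constant, this many sequential steps are forced on every algorithm that reads $o(n)$ observations. Our algorithms probe the lists of observations through a coordinate or a pair of coordinates, in $R$ parallel rounds. We prove that estimating one similarity or one entry requires $\tilde\Omega(\min\{n,n^{\alpha_R}\})$ probes, where
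\[\alpha_R=\max\{1-\kappa,\ 3/2-(R+1)\kappa\}.\]
The bound is unconditional, and holds for a noiseless rank one tensor and unlimited computation. For every even $R$ we estimate similarities with $n^{\alpha_R+\psi}$ probes, for any $\psi>0$, at any constant rank and under bounded noise. The first even depth that reaches the exponent $1-\kappa$ is exactly the depth of Shah and Yu. For even $R$, an entry can be estimated with $n^{1-\Omega(1)}$ probes if and only if $\kappa>1/(2R+2)$. The lower bound follows from tracking the weight distribution of the binary code spanned by the observations that have been read.
\end{abstract}

\section{Introduction}

A user of a large three-way dataset often wants one prediction, or one comparison between two items, and has no use for the rest of the tensor. Neighborhood methods suit such requests. They start at the coordinates of interest and follow observed entries outwards. All lookups at one depth can be issued together, but each depth must wait for the previous one. The depth is therefore the latency of the method, and the number of lookups is its work.

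Shah and Yu \cite{SY} showed that a neighborhood method estimates every entry of a low rank tensor from $n^{3/2+\kappa}$ random observations, and they point to its parallel implementation as an advantage. Their trees have depth $2t_*$, where
\begin{equation}\label{eq:tstar}
t_*=\lceil 1/(4\kappa)\rceil .
\end{equation}
This diverges as the sample size approaches $n^{3/2}$. One might suspect that the divergence is an artifact. The trees live in a flattening of the tensor, which forgets that a column is a pair of coordinates. Another algorithm could form new pairs from coordinates on different branches, or start from many places at once. In this work we determine how much depth such methods can save.

\subsection{Related Literature}

The algorithm of \cite{SY} extends the matrix method of \cite{BCLS}. Other polynomial time estimators that succeed near $n^{3/2}$ observations include \cite{BM,MS,CLPC,SZ}, and \cite{BM} gives conditional evidence that fewer do not suffice. Nearly linear sample size is possible with unlimited computation \cite{GPY}, with side information \cite{YX}, or when the sampling pattern can be designed, as in the wedge sampling of \cite{LMSZ}. These works count the observations that are collected. Here the sample is uniform and already collected, and we count the observations that are read and the rounds needed to read them.

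Our access model is the hypergraph version of the general graph model of property testing \cite{KKR}. For graphs, collisions between walks give a cost near $\sqrt n$ \cite{GR,KKR}, and they can be used to estimate spectral inner products \cite{GKLMS}. For systems of three-variable parities of bounded degree, linearly many queries are necessary \cite{BOT}. The closest work on rounds that we know is the adaptivity hierarchy of Canonne and Gur \cite{CG}. It has a specially constructed property with a nearly linear lower bound, and a natural graph property with a lower bound of order $\sqrt n$. In our problem the degrees are polynomial and the budget is far above $\sqrt n$, so the explored hypergraph has many collisions. We know of no earlier lower bound on rounds for sparse tensor estimation.

\subsection{Contribution}

We answer the following questions for algorithms with sublinear work.
\begin{itemize}
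\item[1.] Can the depth $2t_*$ be replaced by a constant, or by $O(\log(1/\kappa))$? It cannot. With at most $2t_*-3$ rounds, $\Omega(n)$ probes are necessary.
\item[2.] What does a similarity cost at depth $2t$? We find the exact exponent whenever it is below one. It reaches its minimum $1-\kappa$ exactly when $t\ge t_*$.
\item[3.] How many observations must exist for an entry to be estimated in $2t$ rounds? The threshold is $n^{3/2+1/(4t+2)}$. The connectivity threshold $n^{3/2}$ emphasized in \cite{SY} is the limit of this sequence.
\end{itemize}

The main work is the lower bound. We show that one round multiplies a bound on the number of known parities of each size by at most $n^\kappa$, up to logarithms. The induction closes only if this is proved simultaneously for all small sets of coordinates whose signs are given away. Induction on Fourier mass level by level is an idea of Kapralov and Krachun \cite{KK}. Our passage from expectations to tails adapts the moment method for subgraph counts \cite{JOR}.

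\section{Preliminaries}

We identify subsets of $[n]$ with vectors in $\mathbb F_2^n$. A \emph{code} is a subspace $\cC$, and $N_m(\cC)$ is the number of its elements of size $m$. For $S\subseteq[n]$, let $\cC^S$ be the span of $\cC$ and the singletons in $S$. For a set $G$ of triples, $\partial G$ denotes their sum.

For $s\in\{\pm1\}^n$ write $s^W=\prod_{a\in W}s_a$ and $\Sigma=\sum_a s_a$. Let $\mu_\cC$ denote the average over those $s$ with $s^W=1$ for all $W\in\cC$. Then
\begin{equation}\label{eq:dual}
\mu_\cC(s^W)=\mathbb I(W\in\cC).
\end{equation}
In particular, sets that are linearly independent modulo $\cC$ give independent uniform signs. We write $\phi\preceq\phi'$ if $\phi'-\phi$ is a nonnegative combination of the functions $s^W$. This implies $\mu_\cC(\phi)\le\mu_\cC(\phi')$, and it is preserved under multiplication by any $\phi''\succeq0$.

Logarithms are natural, $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$, and $n$ is large in terms of all fixed parameters.

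\section{Problem Statement and Model}

Let $\theta_1,\dots,\theta_n$ be independent and uniform on $[0,1]$, and let $F(u,v,w)=f(\theta_u,\theta_v,\theta_w)$. Every triple of distinct coordinates belongs to the observed set $\Omega$ independently with probability $p=n^{-3/2+\kappa}$, where $\kappa\in(0,\frac12)$ is fixed. An observed triple $e$ carries a value $M(e)\in[-1,1]$. Given the latent variables, the values are independent of each other and of $\Omega$, and have means $F(e)$. We set
\[\tau=pn^{3/2}=n^\kappa,\qquad \Delta=pn^2=\tau\sqrt n .\]
By Chernoff's bound, every coordinate lies in at most $\Delta$ observed triples, except with probability $ne^{-\Delta/6}$.

\subsection{Finite spectrum}

We assume $f(x,y,z)=\Lambda(q(x),q(y),q(z))$, where $\Lambda$ is a fixed symmetric trilinear form on $\mathbb R^r$ and $q:[0,1]\to\mathbb R^r$ is bounded with $\int qq^T=I$. The matrix $\Gamma_{ij}=\sum_{k,l}\Lambda_{ikl}\Lambda_{jkl}$ is assumed positive definite. The finite spectrum model of \cite{SY} is the case of diagonal $\Lambda$. With $q_u=q(\theta_u)$, the similarity of two coordinates is
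\[\simi(u,v)=\iint f(\theta_u,y,z)f(\theta_v,y,z)\,dy\,dz=q_u^T\Gamma q_v .\]
Given fixed distinct targets $u,v,w$, the task is to estimate $\simi(u,v)$ or $F(u,v,w)$. An estimator is \emph{consistent} if its error tends to zero in probability.

\subsection{Probes and rounds}

For each set $A$ of one, two or three coordinates, the observed triples containing $A$ are stored in a list. A \emph{probe} $(A,i)$ returns the length of that list and, if it exists, its $i$th triple with its value. An algorithm with $R$ \emph{rounds} submits $R$ batches of probes. Each batch may depend on its coins and on all earlier answers. Its budget $Q$ bounds the total number of probes.

Our upper bound holds for any ordering of the lists. Our lower bound holds when the orderings are independent and uniformly random.

\section{Algorithm}

A \emph{wedge} from $a$ to $c$ is a pair of triples $\{a,x,y\}$, $\{x,y,c\}$. The product of their values has mean $q_a^T\Gamma q_c$ given $\theta_a,\theta_c$. Following wedges takes two rounds, one for the list of $a$ and one for the lists of the pairs $\{x,y\}$. About $n^{2\kappa}$ wedges leave each coordinate, and each costs about $1/(pn)$ probes to find.

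After $2t$ rounds a tree has about $n^{2t\kappa}$ leaves. If $t<t_*$, two given trees are unlikely to meet. We therefore grow trees at the same time from many auxiliary coordinates, called \emph{hubs}. Once there are $n^{1-2t\kappa}$ leaves in total, a typical tree meets another, and the targets can be joined through the hubs. The cost is $n^{1-2t\kappa}/(pn)=n^{3/2-(2t+1)\kappa}$. As in \cite{BCLS,SY}, we average products of values along the resulting paths.

\subsection{Formal Description}

The inputs are $p$, $r$, an integer $t\ge1$ and $0<\psi<\min\{2\kappa,1/(2t)\}$. Put $\nu=n^{\psi/2}$ and $J=\lceil2/\psi\rceil+1$. Fix $L=\lceil\log n\rceil$ \emph{anchor} coordinates other than the targets. There are two variants, A and B.

\medskip\noindent{\bf Step 1: Patterns.}
We use hypergraphs of constant size whose vertices we call nodes. An \emph{arm} of length $j$ is a sequence of $j$ wedges, each starting where the previous one ends. A \emph{link} consists of two arms of length $t$ that start at two hubs and share their end. A \emph{chain} is a sequence of links in which consecutive links share a hub. There are three patterns.

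The first two are chains of $J$ and of $J+1$ links. Their two outer hubs are called \emph{roots}. The third has three \emph{legs}, whose ends form one further \emph{central} triple. A leg is a chain of $J$ links that starts at a root, followed by an arm from its last hub. These final arms have lengths $(j_1,j_2,j_3)=(t,t,t)$ in variant A and $(t-1,t,t)$ in variant B.

\medskip\noindent{\bf Step 2: Blocks and marks.}
Give every non-root node its own block of coordinates. The blocks are disjoint and avoid the targets and anchors. They have size $n_1$ for hubs and $n_0=\lfloor c_0n\rfloor$ for other nodes, with $c_0=c_0(t,J)>0$ small enough for them to fit. Here
\[b=\min\{p^2n_0^3,\ n_0^{1/(2t)}\},\qquad \rho=\frac b{p^2n_0^3},\qquad k=n_1b^t,\]
and $n_1$ is the least integer such that
\begin{equation}\label{eq:n1}
D:=n_1b^{2t}/n_0\ge\nu\quad\text{and, in variant B only,}\quad k^3\ge\nu pn_0^3 .
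\end{equation}
These choices give $b\ge\nu$, $n_1\ge\nu$, $\nu\sqrt{n_0}\le k\le n_0$ and $D^J\ge\nu n_1$. \emph{Mark} each position in the list of each coordinate independently with probability $\rho$. In variant A also \emph{select} each pair of coordinates independently with probability $\rho_0=1/(kpn_0)\le1$. These coins are drawn only when needed.

A \emph{placement} of a pattern sends its roots to specified targets or anchors and every other node into its block. It is \emph{valid} if it meets the following requirements. All its triples are observed. The first triple of each wedge is marked in the list of the start of that wedge. In variant A, the ends of the first two legs form a selected pair. In variant B, the central triple is marked in the list of the end of the first leg.

\medskip\noindent{\bf Step 3: Expanding the neighborhoods.}
Grow all arms in parallel from all their possible starts, keeping only triples that lie in the right blocks. In round $2i-1$, read the marked positions up to $\Delta$ in the lists of the coordinates reached after $i-1$ wedges. In round $2i$, read the first $L$ positions in the lists of the pairs just found. In variant B, round $2t-1$ also finds the central triples. In variant A, they are found in one extra round, by reading the first $L$ positions for the selected pairs of reached ends. This round is omitted if only similarities are wanted.

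\medskip\noindent{\bf Step 4: Averaging.}
For each pattern and each choice of roots, sum $\prod_eM(e)$ over the valid placements and divide by the expected number of valid placements. Multiply by $L^{-1/2}$ for each root that is an anchor. The two chains between anchors give, after symmetrization, $L\times L$ matrices $\hat G$ and $\hat G'$. The shorter chain between a target $a$ and the anchors gives $\hat y_a\in\mathbb R^L$. The third pattern, rooted at anchors, gives a trilinear form $\hat T$ on $\mathbb R^L$.

\medskip\noindent{\bf Step 5: Final estimates.}
We use the standard whitening step of the method of moments, cf.\ \cite{AGHKT}. Let the columns of $V$ be the top $r$ eigenvectors of $\hat G$, scaled so that $V^T\hat GV=I$. With $g_i=2tJ+j_i$, set
\begin{gather*}
\hat\Gamma=(V^T\hat G'V)^{1/(2t)},\qquad \hat q_a=\hat\Gamma^{-tJ}V^T\hat y_a,\qquad \widehat\simi(u,v)=\hat q_u^T\hat\Gamma\hat q_v,\\
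\hat F(u,v,w)=\hat T\big(V\hat\Gamma^{tJ-g_1}\hat q_u,\ V\hat\Gamma^{tJ-g_2}\hat q_v,\ V\hat\Gamma^{tJ-g_3}\hat q_w\big).
\end{gather*}

\subsection{What other algorithms can do}

A lower bound cannot assume that an algorithm follows wedges. Suppose the values are $s_as_bs_c$ for unknown signs $s$. If $a,a'$ are leaves of the same tree, then $s_as_{a'}$ is known, so an observed triple $\{a,a',c\}$ reveals $s_c$ itself. Such coordinates can be pooled across all trees. Similarly, $x$ coordinates of known sign offer about $x^2$ pairs to probe, so their number can grow quadratically in one round. Finally, collisions between different trees give a linear system that the algorithm is free to solve. The proof has to cover all of these operations and their combinations.

\section{Main Result}

Recall that $\alpha_R=\max\{1-\kappa,\frac32-(R+1)\kappa\}$.

\subsection{Lower bound}

The hard instance is Lipschitz, has rank one, and has no noise.

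\begin{theorem}\label{thm:lower}
Let $x_a=2\theta_a-1$, $F(a,b,c)=x_ax_bx_c$ and $M=F$ on $\Omega$. For every fixed $R\ge1$ there is $c_R>0$ with the following property. Consider any randomized algorithm with $R$ rounds and
\[Q\le\min\big\{c_Rn,\ n^{\alpha_R}/\log^{3R+2}n\big\}.\]
It guesses the sign of $F(u,v,w)$ correctly with probability at most $\frac12+O(1/\log n)$, and the same holds for $\simi(u,v)$. This remains true if it is given $f$ and all the magnitudes $|x_a|$.
\end{theorem}

Both quantities have fixed distributions without an atom at zero, so the theorem rules out consistent estimation.

\subsection{Matching upper bound}

\begin{theorem}\label{thm:upper}
Let $f$ have finite spectrum, $t\ge1$ and $0<\psi<\min\{2\kappa,1/(2t)\}$. With probability $1-o(1)$, the algorithm estimates the following with error $O(n^{-\psi/6})$:
\begin{itemize}
\item[(a)] $\simi(u,v)$, in $2t$ rounds with $n^{\alpha_{2t}+\psi}$ probes (variant A);
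\item[(b)] $F(u,v,w)$, in $2t+1$ rounds with $n^{\alpha_{2t}+\psi}$ probes (variant A);
\item[(c)] $F(u,v,w)$, in $2t$ rounds with $n^{\max\{\alpha_{2t},\,1-2\kappa/3\}+\psi}$ probes (variant B).
\end{itemize}
\end{theorem}

In the next statement, a task is called possible if it can be solved consistently for every $f$ with finite spectrum.

\begin{corollary}\label{cor}
Fix $t\ge1$ and $a\in(0,1)$.
\begin{itemize}
\item[(i)] Estimating a similarity with $2t$ rounds and $n^a$ probes is possible if $a>\alpha_{2t}$ and impossible if $a<\alpha_{2t}$. Moreover $\alpha_{2t}=1-\kappa$ if and only if $t\ge t_*$.
\item[(ii)] Estimating an entry with $2t$ rounds and $n^{1-\Omega(1)}$ probes is possible if and only if $\kappa>1/(4t+2)$.
\item[(iii)] With at most $2t_*-3$ rounds, both tasks require $\Omega(n)$ probes.
\end{itemize}
\end{corollary}
\begin{proof}
Apply the two theorems. We have $\alpha_R=1-\kappa$ exactly when $R\kappa\ge\frac12$, and $\alpha_R<1$ exactly when $(R+1)\kappa>\frac12$. In (iii), $(R+1)\kappa\le2(t_*-1)\kappa<\frac12$, so $\alpha_R>1$.
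\end{proof}

A single round can make the entire difference. At $\kappa=1/(4t)$, a similarity costs $n^{1-\kappa+\psi}$ probes in $2t$ rounds and $\tilde\Omega(n)$ probes in $2t-1$ rounds.

\subsection{Discussion of Assumptions}

The results for similarities also hold for the distances $(q_u-q_v)^T\Gamma^j(q_u-q_v)$ used in \cite{SY}, for any fixed $j$. The algorithm recovers $\Gamma,q_u,q_v$ up to a common rotation. In the hard instance, the distance and the magnitudes determine the sign of $x_ux_v$.

Unlike \cite{SY}, we leave out entries with a repeated coordinate. This matters for the rank one instance, where $F(a,a,c)$ reveals the sign of $x_c$. There is also a hard instance for which these entries can be given away. Let $\varphi_i(x)$ equal $\sin(6\pi x)$ on the $i$th third of $[0,1]$ and zero elsewhere, and let $f(x,y,z)$ be the sum of $\varphi_i(x)\varphi_j(y)\varphi_l(z)$ over the permutations $(i,j,l)$ of $(1,2,3)$. This is Lipschitz, has $r=3$, and vanishes when two arguments agree. Each entry is a product of three uniform coordinate signs and a factor independent of all the signs, which is all that our proof uses. The target entry and similarity are nonzero with constant probability, so consistency again fails.

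Theorem \ref{thm:lower} says nothing about algorithms that read more than $c_Rn$ observations, such as the full algorithm of \cite{SY}, or about richer indexes that support range queries. We do not determine the exact exponent for odd $R$, or for entries in $2t$ rounds when $\alpha_{2t}<1-2\kappa/3$. For either task and any budget $n^a$ with $1-\kappa<a<1$, the theorems determine the least number of rounds up to an absolute additive constant.

\section{Proof}\label{sec:proof}

This section proves Theorem \ref{thm:lower}, assuming two lemmas whose proofs follow later. An algorithm learns the sign of $\prod_{a\in W}x_a$ only if $W$ lies in the span of the triples that it has read. We show that this span is unlikely to contain a nonempty subset of the targets.

\subsection{Describing one round}

We strengthen the oracle. A probe of a pair reveals the whole list of that pair, and a probe of a triple reveals the whole list of a pair inside it. The oracle halts for good if it finds a coordinate whose list is longer than $\Delta$. This has probability at most $ne^{-\Delta/6}$.

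Until the last paragraph of this section, condition on the latent variables and on the coins of the algorithm. Let $H_j$ be the set of observed triples revealed in the first $j$ rounds, and let $\cC_j$ be its span. Given the past, a round specifies a set $P$ of pairs and, for each coordinate $a$, a number $\omega_a$ of distinct positions not exceeding $\Delta$. Thus
\[|P|\le Q,\qquad \textstyle\sum_a\omega_a\le Q,\qquad \omega_a\le\Delta .\]
Let $E$ be the set of observed triples first revealed in this round.

\begin{lemma}\label{lem:spread}
Suppose $Q\le n/8$. Given the past, every set $G$ of triples satisfies
\[\bP(G\subseteq E)\le\pi_G:=\prod_{e\in G}\pi_e,\qquad \pi_e=\frac{64}{n^2}\sum_{a\in e}\omega_a+128p\,|\{A\in P:A\subset e\}| .\]
\end{lemma}

The proof is in the Appendix. Note that $\pi_e=O(p)$ and $\sum_e\pi_e=O(Q)$. Define
\begin{equation}\label{eq:h}
X_1=\sum_a\omega_as_a,\qquad X_2=\sum_{A\in P}s^A,\qquad
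h=64\,\frac{\Sigma^2}n\cdot\frac{X_1}n+128\,\frac\Sigma{\sqrt n}\cdot\frac{\tau X_2}n .
\end{equation}
Expanding the products shows that $\sum_e\pi_es^e\preceq h$. Hence, for all $g\ge0$,
\begin{equation}\label{eq:dom}
\sum_{|G|=g}\pi_G\,s^{\partial G}\preceq h^g/g! .
\end{equation}

\subsection{The invariant}

For $S\subseteq[n]$ put $\ell_S=1+|S|+Q\tau/n$.

\begin{property}[Sparse code]
A code $\cC$ is $(K,C)$-\emph{sparse} if, for every $S$ with $K\ell_S\le\sqrt n$ and every $1\le m\le n$,
\[N_m(\cC^S)\le\frac{K\ell_S}{\sqrt n}\Big(\frac{Cn}m\Big)^{m/2}.\]
\end{property}

For $m=1$ this says that the signs on $S$ determine only $O(K\ell_S)$ signs. The zero code is $(1,e^2)$-sparse, because $\binom{|S|}m\le(e\ell_S/m)^m$ and $\ell_S^m\le\ell_Sn^{(m-1)/2}$.

\begin{lemma}\label{lem:step}
For every $C\ge2$ there are $c>0$ and $C'\ge2$ such that the following holds for $Q\le cn$ and $K\ge1$. Suppose that the code $\cC$ before a round is $(K,C)$-sparse, and condition on the past.
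\begin{itemize}
\item[(a)] With probability $1-O(n^{-3})$, the span of $\cC$ and $E$ is $(K\tau\log^3n,\,C')$-sparse.
\item[(b)] For each $S$, the probability that $\partial G\in\cC^S$ for some nonempty $G\subseteq E$ is at most $C'K\tau\ell_S/\sqrt n$.
\end{itemize}
\end{lemma}

This is the central lemma, and Section \ref{sec:sparse} proves it.

\subsection{Proof of Theorem \ref{thm:lower}}

Let $S=\{u,v,w\}$, and let $\mathcal B$ be the event that $\cC_R$ contains a nonempty subset of $S$. We bound $\bP(\mathcal B)$ in two ways.

\medskip\noindent{\em The bound from rounds.}
Apply Lemma \ref{lem:step}(a) repeatedly, with $c_R$ the least of the resulting constants $c$. With probability $1-O(n^{-3})$, each $\cC_j$ with $j<R$ is $((\tau\log^3n)^j,C_j)$-sparse, where $C_j$ depends only on $j$. If a nonempty subset of $S$ first enters the code in round $j$, then some nonempty $G\subseteq E$ has $\partial G\in\cC_{j-1}^S$. Part (b) and $\ell_S=4+Q\tau/n$ give
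\begin{equation}\label{eq:rounds}
\bP(\mathcal B)=O\Big(\big(n^{R\kappa-1/2}+Qn^{(R+1)\kappa-3/2}\big)\log^{3R}n\Big).
\end{equation}

\medskip\noindent{\em A birthday bound.}
Put $\beta=128Q\tau/n$ and $\bar h=\beta(1+\Sigma^2/n)$. Since $|X_1|,|X_2|\le Q$, we have $h\le\bar h$ pointwise in every round. Let $Z_j=\prod_{e\in H_j}(1+s^e)$, and let $\mu=\mu_{\cC_0^S}$. The functions $Z_j$ and $e^{i\bar h}$, for $i\ge0$, are nonnegative both pointwise and in the order $\preceq$. By Lemma \ref{lem:spread} and \eqref{eq:dom},
\[\E\big[\mu(e^{i\bar h}Z_j)\mid\text{past}\big]\le\mu(e^{i\bar h}Z_{j-1}e^h)\le\mu(e^{(i+1)\bar h}Z_{j-1}).\]
Under $\mu$, the variable $\Sigma-3$ is a sum of $n-3$ independent signs. Therefore $\E\mu(Z_R)\le\mu(e^{R\bar h})=1+O(\beta)$ when $\beta=o(1)$. By \eqref{eq:dual}, $\mu(Z_R)$ counts the sets $G\subseteq H_R$ with $\partial G\subseteq S$. It is always at least one, and it is at least two on $\mathcal B$. Hence, when $Q\tau=o(n)$,
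\begin{equation}\label{eq:birthday}
\bP(\mathcal B)=O(Q\tau/n).
\end{equation}

\medskip\noindent{\em Concluding the proof.}
If $Q\le n^{1-\kappa}/\log n$, use \eqref{eq:birthday}. Otherwise the hypothesis on $Q$ forces $\alpha_R=\frac32-(R+1)\kappa$, and the first term in \eqref{eq:rounds} is at most $\log n$ times the second. In both cases $\bP(\mathcal B)=O(1/\log n)$.

Now condition instead on the magnitudes, $\Omega$, the orderings, the coins and all answers. The signs of the $x_a$ are then uniform among the sign vectors that agree with the values on $H_R$, since every such vector produces the same answers. Outside $\mathcal B$, the signs of $F(u,v,w)=x_ux_vx_w$ and $\simi(u,v)=x_ux_v/9$ are therefore uniform. Adding the probability that the oracle halts completes the proof. \qed

\section{Proving the code stays sparse}\label{sec:sparse}

Throughout this section $\cC$ is $(K,C)$-sparse, $Q\le cn$ for a small $c=c(C)\le\frac18$, and implied constants depend only on $C$. Write
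\[\eta_S=K\tau\ell_S/\sqrt n .\]
A codeword created in the current round uses some set $G$ of new triples. We show that sets of one triple account for the factor $\tau$, and that all larger sets together contribute no more.

\subsection{Moments of the probed sums}

\begin{lemma}\label{lem:moments}
Suppose $\eta=\eta_S\le c$, and take norms with respect to $\mu=\mu_{\cC^S}$. Then $\|\Sigma\|_g=O(\sqrt{gn})$ for all $g\ge2$, and
\[\sum_{g\ge2}\frac{2^g\|h\|_{2g}^g}{g!}=O(\eta).\]
\end{lemma}

\begin{proof}
Sparsity applies to $S$, since $K\ell_S\le\sqrt n$. For real $\lambda$, \eqref{eq:dual} gives
\[\mu(e^{\lambda\Sigma})=\cosh^n\!\lambda\sum_{m\ge0}N_m(\cC^S)\tanh^m\!\lambda
\le e^{n\lambda^2/2}\Big(1+\sum_{m\ge1}\Big(\frac{Cn\lambda^2}m\Big)^{m/2}\Big)\le2e^{(2C+1)n\lambda^2}.\]
Here we used $(x/m)^{m/2}\le2^{-m}e^{2x}$ for $x\ge0$. So $\Sigma/\sqrt n$ is sub-Gaussian, which is the first claim.

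Next let $P'\subseteq P$ have rank $d$ modulo $\cC^S$. Adding at most $2d$ coordinates to $S$ turns every pair in $P'$ into a codeword. If $K(\ell_S+2d)\le\sqrt n$, sparsity with $m=2$ gives
\[|P'|\le CK\sqrt n\,(\ell_S+d).\]
Otherwise the same inequality follows from $|P'|\le Q\le n$. Lemma \ref{lem:matroid} in the Appendix, with $B=\lceil CK\sqrt n\rceil$, now gives $\|X_2\|_g\le B\ell_S+\sqrt{gBQ}$. We have $\tau B\ell_S=O(n\eta)$. Since $Q\tau\le n\ell_S$, we also have $\tau^2BQ=O(n^2\eta)$. Thus
\[\|\tau X_2/n\|_g=O(\sqrt{g\eta}).\]

For $X_1$, take the family with $\omega_a$ copies of each singleton $\{a\}$. A subfamily of rank $d$ modulo $\cC^S$ has at most $CK\Delta(\ell_S+d)$ members. This follows from sparsity with $m=1$ and $\omega_a\le\Delta$ if $K(\ell_S+d)\le\sqrt n$, and from $Q\le\Delta\sqrt n$ otherwise. With $B=\lceil CK\Delta\rceil$ we have $B\ell_S=O(n\eta)$ and $BQ=O(n^2\eta)$. Hence
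\[\|X_1/n\|_g=O(\sqrt{g\eta}),\qquad\text{and also}\qquad |X_1/n|\le Q/n .\]

Put $\zeta=Q/n+\sqrt\eta$. H\"older's inequality in \eqref{eq:h} gives, for some $C_1=C_1(C)$,
\[\|h\|_{2g}=O\big(g\min\{Q/n,\sqrt{g\eta}\}+g\sqrt\eta\big)\le C_1g\min\{\zeta,\sqrt{g\eta}\}.\]
Use the second term of the minimum for two of the $g$ factors, and the first for the rest. The sum in the lemma is then at most $\eta\sum_{g\ge2}g(2eC_1)^g\zeta^{g-2}$, which is $O(\eta)$ for small $c$.
\end{proof}

\subsection{Expected number of new codewords}

Define
\[A_m(S)=\sum_G2^{|G|}\pi_G\,\big|\{W:\ |W|=m,\ W+\partial G\in\cC^S\}\big| ,\]
where $G$ ranges over all sets of triples. The weight $2^{|G|}$ will be used to discard very large sets $G$.

\begin{lemma}\label{lem:mean}
There is $C_2=C_2(C)\ge e$ such that, whenever $\eta=\eta_S\le c$,
\[A_0(S)\le1+C_2\eta,\qquad A_m(S)\le\eta\,(C_2n/m)^{m/2}\quad(1\le m\le n).\]
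\end{lemma}

\begin{proof}
The empty set $G$ contributes $N_m(\cC^S)$. This is $1$ for $m=0$, and at most $(\eta/\tau)(Cn/m)^{m/2}$ otherwise.

Consider $G=\{e\}$, and put $W'=W+e\in\cC^S$. The case $W'=\emptyset$ occurs only for $m=3$, and contributes $2\sum_e\pi_e=O(Q)=O(\eta n^{3/2})$. Otherwise let $i=|e\cap W'|\in\{0,1,2,3\}$, so that $m':=|W'|=m-3+2i\ge1$. Given $W'$ and $i$ there are at most $(m')^in^{3-i}$ choices of $e$, each with $\pi_e=O(p)$. Up to a constant factor, the contribution for this $i$ is at most
\[\frac\eta\tau\Big(\frac{Cn}{m'}\Big)^{m'/2}(m')^i\,n^{3-i}p=\eta\,n^{m/2}\Big(\frac C{m'}\Big)^{m'/2}(m')^i .\]
Since $|m-m'|\le3$, this is $\eta\,(O(n/m))^{m/2}$ for $m\ge1$ and $O(\eta)$ for $m=0$.

Finally, $\sum_{|W|=m}s^W\preceq\Sigma^m/m!$. By \eqref{eq:dual}, \eqref{eq:dom} and Cauchy--Schwarz, the sets with $|G|\ge2$ contribute at most
\[\sum_{g\ge2}\frac{2^g\mu_{\cC^S}(\Sigma^mh^g)}{m!\,g!}\le\frac{\|\Sigma^m\|_2}{m!}\sum_{g\ge2}\frac{2^g\|h\|_{2g}^g}{g!}.\]
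By Lemma \ref{lem:moments} the last sum is $O(\eta)$. The factor before it is $(O(n/m))^{m/2}$ for $m\ge1$ and $1$ for $m=0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}

If $\eta_S\le c$, the probability in (b) is at most $A_0(S)-1\le C_2\eta_S$. Otherwise (b) is trivial for $C'\ge1/c$.

For (a), let $\cC'$ be the span of $\cC$ and $E$, and put $K'=K\tau\log^3n$. Fix $1\le m\le n$ and a set $S$ with $K'\ell_S\le\sqrt n$. Define
\[Y=N_m(\cC'^S),\quad \bar A=\frac{K'\ell_S}{\sqrt n}\Big(\frac{C_2n}m\Big)^{m/2},\quad y=\Big\lceil\frac{4\ell_S\log n}m\Big\rceil,\quad T=(y-1)m\log_2n .\]
As $C_2\ge e$, the function $(C_2n/m)^{m/2}$ increases on $1\le m\le n$, so $\bar A\ge1$. Also $T\le6\ell_S\log^2n$. Any $S'$ with $|S'|\le|S|+3T$ therefore has $\ell_{S'}\le19\ell_S\log^2n$, and so $\eta_{S'}\le\min\{c,K'\ell_S/\sqrt n\}$. By Lemma \ref{lem:mean},
\begin{equation}\label{eq:Abar}
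A_m(S')\le\bar A\qquad\text{whenever }|S'|\le|S|+3T .
\end{equation}

Take a tuple $(W_1,\dots,W_y)$ of codewords counted by $Y$. We can successively choose pairwise disjoint, possibly empty, sets $G_1,G_2,\ldots\subseteq E$ such that
\begin{equation}\label{eq:witness}
W_j+\partial G_j\in\cC^{S_j},
\end{equation}
where $S_j$ consists of $S$ and all coordinates of the triples in $G_1,\dots,G_{j-1}$. Indeed, take any representation of $W_j$ in $\cC'^S$ and drop the triples already used, which belong to $\cC^{S_j}$. Stop at the first $i$ with $|G_1|+\dots+|G_i|>T$, or at $i=y$ if there is none.

A stopped sequence $(W_1,G_1,\dots,W_i,G_i)$ arises from at most $n^{m(y-i)}$ tuples. This number is at most $2^{|G_1|+\dots+|G_i|}$: it is one if $i=y$, and it is at most $2^T$ if $i<y$. Consequently
\[Y^y\le\sum_{i=1}^y\ \sum_{(W_1,G_1,\dots,W_i,G_i)}2^{|G_1|+\dots+|G_i|}\,\mathbb I(G_1\cup\dots\cup G_i\subseteq E).\]
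The inner sum is over all sequences with $|W_j|=m$ and disjoint $G_j$ that satisfy \eqref{eq:witness} and $|G_1|+\dots+|G_{i-1}|\le T$. This index set does not depend on $E$.

By disjointness and Lemma \ref{lem:spread}, the indicator has mean at most $\prod_j\pi_{G_j}$. Sum over $(W_i,G_i)$ first, then over $(W_{i-1},G_{i-1})$, and so on, using \eqref{eq:Abar} each time. We obtain $\E Y^y\le y\bar A^y$. Markov's inequality gives
\[\bP(Y>e^{2m}\bar A)\le ye^{-2my}\le e^{-my}\le n^{-4(|S|+1)} .\]
The sum over all $m$ and $S$ is $O(n^{-3})$. This proves (a) with $C'=\max\{e^4C_2,1/c\}$. \qed

\section{Proof of Theorem \ref{thm:upper}: analysis of the algorithm}

\subsection{Number of probes}

With probability $1-o(1)$, all lists of coordinates have length at most $\Delta$ and all lists of pairs have length at most $L$. The latter fails with probability at most $n^2(pn)^L$. On this event, Step 3 reads every triple of every valid placement.

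After $i$ wedges, the expected number of reached coordinates is $O(n_1b^i)$. Expanding one of them costs $\tilde O(\rho\Delta)=\tilde O(b/(pn))$ probes in expectation. The extra round of variant A costs $\tilde O(k^2\rho_0)$ in expectation, since the two final arms are explored independently. The expected total is $\tilde O(k/(pn))$.

Now $b^t=\Theta(\min\{n^{2t\kappa},n^{1/2}\})$. By \eqref{eq:n1}, $k/(pn)$ is $O(\nu n^{\alpha_{2t}})$ in variant A and $O(\nu n^{\max\{\alpha_{2t},1-2\kappa/3\}})$ in variant B. We abort if the stated budget would be exceeded. By Markov's inequality this has probability $o(1)$.

\subsection{Concentration of the averages}

Condition on the latent variables of the targets and anchors. Let $Y$ be one of the averages in Step 4, before scaling by powers of $L$. Integrating the two middle nodes of a wedge from $a$ to $c$ gives $q_a^T\Gamma q_c$. Every other non-root node is integrated using $\int qq^T=I$. A chain of $J'$ links with roots $a,z$ therefore has mean $q_a^T\Gamma^{2tJ'}q_z$. The third pattern with roots $z_1,z_2,z_3$ has mean $\Lambda(\Gamma^{g_1}q_{z_1},\Gamma^{g_2}q_{z_2},\Gamma^{g_3}q_{z_3})$.

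\begin{lemma}\label{lem:var}
Each of these averages has variance $O(1/\nu)$.
\end{lemma}

\begin{proof}
The requirement on a triple has probability $p$ or $\rho p$, and the requirement on a pair has probability $\rho_0$. For a set $U$ of non-root nodes, let $\bar U$ be $U$ together with the roots. Let $\Phi_U$ be the product of the block sizes of the nodes in $U$ and the probabilities of the requirements contained in $\bar U$.

Two placements that differ at every non-root node give uncorrelated terms. Since $|M|\le1$, the pairs of placements that agree exactly on $U$ contribute at most $1/\Phi_U$ to $\E Y^2$. There are constantly many sets $U$, so it suffices to prove $\Phi_U\ge\nu$ for $U\ne\emptyset$. Call a part of the pattern \emph{full} if all its nodes lie in $\bar U$.

\emph{Wedges and arms.} Assign to a wedge the factors of $\Phi_U$ coming from its two triples and its three nodes other than the start. Their product is $1$ if none of these three nodes is in $U$, and $b$ if the wedge is full. If its end is in $U$ and it is not full, the product is at least $\min\{n_0,pn_0^3\}=n_0$. In the remaining case it is at least $\min\{n_0,\rho pn_0^2\}\ge b$. Now take an arm of length $j$ whose end is in $U$. It contributes $b^j$ if it is full. Otherwise it contributes at least $n_0$, by considering its last wedge that is not full.

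\emph{Links.} A link contributes the product for its two arms, divided by $n_0$ if their common end is in $U$. A full link thus contributes $b^{2t}/n_0$. Any other link contributes at least $1$, and at least $b\ge\nu$ if $U$ contains one of its nodes other than its hubs.

\emph{Chains and legs.} Group the hubs in $\bar U$ into maximal runs joined by full links. A run with $i$ links, together with its hubs, contributes $n_1D^i\ge n_1\ge\nu$ if it has no root. It contributes $D^i$ if it has one root. If it has two roots, it is a whole chain and contributes at least $D^J/n_1\ge\nu$. Hence each chain or leg contributes at least $1$, and at least $\nu$ if it meets $U$.

Suppose that the end of the $i$th leg is in $U$. Either its final arm is not full, or its last hub is in $U$ and the run of that hub contributes at least $\min\{n_1,D^J\}=n_1$. In both cases the leg contributes at least $n_1b^{j_i}$, because $k\le n_0$.

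\emph{The central triple.} If no central requirement lies in $U$, we are done. Otherwise, in variant A the first two ends are in $U$, and
\[\Phi_U\ge k^2\rho_0\min\{1,kp\}=\min\{k/(pn_0),\,k^2/n_0\}\ge\nu .\]
In variant B all three ends are in $U$, and $\Phi_U\ge(k/b)k^2\rho p=k^3/(pn_0^3)\ge\nu$.
\end{proof}

\subsection{Completing the proof}

Let $\delta=\nu^{-1/3}=n^{-\psi/6}$. Let $A$ be the $r\times L$ matrix whose columns are $q_z/\sqrt L$ for the anchors $z$. By the law of large numbers, $AA^T\to I$ in probability. By Lemma \ref{lem:var} and Chebyshev's inequality, all $O(L^3)$ averages are within $\delta$ of their means with probability $1-o(1)$. Then $\hat G$, $\hat G'$, $\hat y_a$ and $\hat T$ are within $\delta$, in Frobenius norm, of
\[A^T\Gamma^{2tJ}A,\qquad A^T\Gamma^{2t(J+1)}A,\qquad A^T\Gamma^{2tJ}q_a,\qquad \Lambda(\Gamma^{g_1}A\,\cdot,\Gamma^{g_2}A\,\cdot,\Gamma^{g_3}A\,\cdot).\]

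By Weyl's inequality the $r$th eigenvalue of $\hat G$ is bounded below, so $\|V\|=O(1)$. The square matrix $Z=\Gamma^{tJ}AV$ satisfies $Z^TZ=I+O(\delta)$. It is therefore within $O(\delta)$ of an orthogonal matrix $Z_0$. It follows that $V^T\hat G'V=Z_0^T\Gamma^{2t}Z_0+O(\delta)$. Fixed real powers are Lipschitz on symmetric matrices with spectrum in a compact interval of $(0,\infty)$. Hence
\[\hat\Gamma=Z_0^T\Gamma Z_0+O(\delta),\qquad \hat q_a=Z_0^Tq_a+O(\delta),\qquad \Gamma^{g_i}AV\hat\Gamma^{tJ-g_i}\hat q_a=q_a+O(\delta).\]
Substituting in Step 5 shows that both estimates have error $O(\delta)$. \qed

\appendix
\section{Useful Lemmas and Omitted Proofs}

\begin{proof}[Proof of Lemma \ref{lem:spread}]
Answer each batch in small steps. First reveal the degrees, that is, the list lengths, of the probed coordinates. Then reveal the probed positions one at a time. Finally, for each $A\in P$, test the triples containing $A$ one at a time, and then reveal the order of that list.

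At any moment, the history specifies some present triples, some absent triples and some degrees. The orderings are uniform, so the history has the same likelihood under every $\Omega$ that meets these constraints. The conditional law of $\Omega$ is thus the product measure conditioned on them. Call a coordinate \emph{touched} if it has been probed alone or in a pair. At most $2Q\le n/4$ coordinates are touched. Only touched coordinates have known degrees, and every triple found absent contains two touched coordinates.

Let $e$ be a triple that has been neither revealed nor tested, and let $I$ be the set of its coordinates of known degree. For $a\in I$, let $d_a\le\Delta$ be the number of observed triples through $a$ that are not yet revealed. This number is determined by the history. We use a switching argument. Given a consistent $\Omega\ni e$, delete $e$ and, for each $a\in I$, insert a triple $\{a,x,y\}\notin\Omega$ with $x,y$ untouched. There are at least $\binom{\lceil3n/4\rceil}2-\Delta\ge n^2/4$ choices for each $a$, and choices for different $a$ are distinct.

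The new set is consistent with the history. Its probability is that of $\Omega$ multiplied by $\bar p^{\,|I|-1}$, where $\bar p=p/(1-p)$. Each new set arises in at most $\prod_{a\in I}d_a$ ways. Therefore
\[\bP(e\in\Omega\mid\text{history})\le\bar p\prod_{a\in I}\frac{4d_a}{\bar pn^2}.\]
Each factor in the product is at most $4$, so a test finds $e$ with probability at most $128p$. A new position in the list of $a\in I$ holds a uniform element of a set of at least $d_a$ triples. It holds $e$ with probability zero if $d_a=0$, and otherwise with probability at most $\bP(e\in\Omega\mid\text{history})/d_a\le64/n^2$.

If $G\subseteq E$, the triples of $G$ are first revealed at distinct steps. For a fixed assignment of triples to steps, the probability is at most the product of the bounds above. Summing over the assignments gives at most $\prod_{e\in G}\pi_e$.
\end{proof}

\begin{lemma}\label{lem:matroid}
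Let $\cC$ be a code and $\mathcal W$ a family of at most $Q$ subsets of $[n]$, with repetitions allowed. Let $B\ge1$ be an integer and $\ell\ge0$. Suppose that every subfamily of rank $d$ modulo $\cC$ has at most $B(\ell+d)$ members. Then, with respect to $\mu_\cC$ and for all $g\ge2$,
\[\Big\|\sum_{W\in\mathcal W}s^W\Big\|_g\le B\ell+\sqrt{gBQ}.\]
\end{lemma}

\begin{proof}
We use the matroid union theorem of Edmonds and Nash-Williams, see \cite{Ox}. It states that the largest union of $B$ independent subfamilies of $\mathcal W$ has size
\[\min_{\mathcal W'\subseteq\mathcal W}\big(|\mathcal W\setminus\mathcal W'|+B\operatorname{rank}\mathcal W'\big).\]
By hypothesis this is at least $|\mathcal W|-B\ell$. After removing at most $B\ell$ members, we can thus partition $\mathcal W$ into $B$ families that are independent modulo $\cC$, of sizes $m_1,\dots,m_B$. The sum over the $i$th family is a sum of $m_i$ independent uniform signs, whose norm is at most $\sqrt{gm_i}$ by Khintchine's inequality. The triangle inequality and $\sum_i\sqrt{m_i}\le\sqrt{BQ}$ finish the proof.
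\end{proof}

\end{document}
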